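# A SHARP PHASE TRANSITION FOR THE ADMM BEHIND PARTIAL PENALIZED TESTS

Claude

*Autonomous unpublished manuscript*

Partial penalized tests of linear hypotheses are computed by the alternating direction method of multipliers (ADMM), but their theory concerns a local maximizer that the algorithm is not known to find. We determine when it does, in the linear model with isotropic Gaussian design and $p/n\to\infty$. Let $b_n$ be the smallest nonzero nuisance coefficient in absolute value, $\lambda$ the tuning parameter and $\rho$ the augmented Lagrangian parameter. Started at zero, ADMM converges to the oracle estimator if $2\pi\rho^2(1+\rho)(b_n/\lambda)^2(n/p)^{3/2}$ stays above one. If this quantity stays below one, the iterates oscillate forever. The threshold is the same for SCAD and MCP, and the numbers of signals and constraints may grow. For fixed $\rho$ the algorithm fails whenever $p\ge n^{5/3}$. Starting from the Lasso solution and its multiplier gives a second sharp threshold, with failure whenever $p\ge n^2$. Discarding that multiplier gives convergence under a signal condition that does not involve $p/n$.

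*Keywords and phrases:* ADMM, Folded concave penalty, Linear hypothesis, Oracle estimator, Phase transition.

## 1. Introduction

Folded concave penalties such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) leave large coefficients unshrunk, which makes them attractive for inference. Shi, Song, Chen and Li (2019) used them to construct Wald, score and likelihood ratio tests of $H_0:C\beta_{0,\mathcal M}=t$, allowing $p$ to grow exponentially with $n$. They computed their estimators by ADMM (Boyd et al., 2011) with $\rho=1$. Jacobson (2024) pointed out that nothing guarantees that this algorithm reaches the local maximizer covered by the theory. He obtained valid tests from a different algorithm, the local linear approximation analyzed by Fan, Xue and Zou (2014). The question about ADMM itself was left open.

General results on nonconvex ADMM do not answer it. Li and Pong (2015), Hong, Luo and Razaviyayn (2016) and Wang, Yin and Zeng (2019) take $\rho$ large enough for a merit function to decrease. Mei et al. (2026) give a sufficient decrease argument for weakly convex penalties. For a convex loss with $L$-Lipschitz gradient, Themelis and Patrinos (2020) obtained the condition $\rho>L$, with the blocks updated in the opposite order, and showed that it is tight over all penalties. In our setting $L\approx p/n$. Bayram and Selesnick (2015) allow $\rho$ of order $\sqrt L$, but they need a strongly convex loss and hence $p\le n$. Barber and Sidky (2024) use restricted strong convexity to study a linearized variant of the algorithm.

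We work with $\rho=o(\sqrt{p/n})$ and follow the whole trajectory. To see what happens, consider one coefficient $\beta_j\gg\lambda$. Its estimate stays at zero while its multiplier slowly builds up to $\lambda$. The estimate then moves into the region where the penalty is flat, and the stored multiplier turns into a velocity of $\lambda/\rho$ per iteration. It now oscillates around $\beta_j$ with period about $2\pi\sqrt{p/n}$ and squared amplitude about
$$\beta_j^2+\frac{\lambda^2p}{\rho^2n}.$$
In one period the squared amplitude loses a fraction $2\pi(1+\rho)\sqrt{n/p}$. If this loss is smaller than the second term, the estimate returns to zero and the cycle starts again. The difficulty is to justify this picture for all iterations at once, with many interacting coordinates and vanishing damping.

Several ingredients have precedents. The primal–dual form of ADMM that we use appears in Chambolle and Pock (2011). Demanet and Zhang (2016) and Poon and Liang (2019) analyze the eventual linear, often spiraling, behavior of such iterations on convex problems. Balancing an initial kick against one period of damping is the classical criterion for stick–slip friction (Derjaguin, Push and Tolstoi, 1957).

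Our contributions are three. First, we find the exact threshold, including its constant, for ADMM started at zero to reach the oracle estimator. Second, we find the exact threshold for a Lasso start, and show that its dependence on $p/n$ is caused by the inherited multiplier. Third, we deduce when the computed test statistics are valid. For fixed $\rho$ and a zero start, the answer to Jacobson's question is negative in ultrahigh dimensions, even with independent covariates.

Section 2 describes the algorithm and the conditions. Section 3 states the results, and Section 4 proves them.

## 2. The algorithm and its target

### 2.1. Model setup

Let $Y=X\beta_0+e$, where $X$ is $n\times p$. Fix a set $\mathcal M$ of $m$ indices, an $r\times m$ matrix $C$ of full row rank and $t\in\mathbb R^r$. The constrained partial penalized problem is
$$\min_\beta\ \frac1{2n}\|Y-X\beta\|_2^2+\sum_{j\notin\mathcal M}p_\lambda(|\beta_j|)\quad\text{subject to } C\beta_{\mathcal M}=t. \tag{2.1}$$
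We allow $r=0$, which gives the unconstrained estimator. Put
$$S=\{j\notin\mathcal M:\beta_{0,j}\ne0\},\qquad s=|S|\ge1,\qquad b_n=\min_{j\in S}|\beta_{0,j}|.$$
The oracle estimator $\beta^*$ is the constrained least squares estimator supported on $\mathcal M\cup S$. We write $\theta^*=\beta^*_{\mathcal M^c}$.

Let $x(\beta)=(C\beta_{\mathcal M}-t,\beta_{\mathcal M^c})$ and $z(\theta)=(0,\theta)$. The augmented Lagrangian is
$$L_\rho(\beta,\theta,v)=\frac{\|Y-X\beta\|_2^2}{2n}+\sum_{j\notin\mathcal M}p_\lambda(|\theta_j|)+v^T\{x(\beta)-z(\theta)\}+\frac\rho2\|x(\beta)-z(\theta)\|_2^2 .$$
The algorithm in Section 3.3.1 of Shi et al. (2019) is
$$\begin{aligned}\beta^k&=\arg\min_\beta L_\rho(\beta,\theta^{k-1},v^{k-1}),\\ \theta^k&=\arg\min_\theta L_\rho(\beta^k,\theta,v^{k-1}),\\ v^k&=v^{k-1}+\rho\{x(\beta^k)-z(\theta^k)\}.\end{aligned}\tag{2.2}$$
They do not specify a starting value. We consider three.

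- The *zero start* has $\theta^0=0$ and $v^0=0$.
- The *Lasso start* is the fixed point $(\theta^0,v^0)$ of (2.2) when $p_\lambda(|\theta_j|)$ is replaced by $\lambda|\theta_j|$.
- The *reset start* has the same $\theta^0$ as the Lasso start, and $v^0=0$.

### 2.2. Conditions

Let $\mu=\sqrt{(s+m+\log p)/n}$.

**(C1)** The entries of $X$ are independent $N(0,1)$ variables, $e\sim N(0,\phi_0I)$ is independent of $X$ with $\phi_0$ fixed, and $p/n\to\infty$.

**(C2)** $b_n\gg\lambda\gg\mu(1+\|\beta_{0,S}\|_2)$.

**(C3)** The function $p_\lambda$ is concave on $[0,\infty)$ with $p_\lambda'(0+)=\lambda$. For some constants $a$ and $\kappa$, its derivative is $\kappa$-Lipschitz and vanishes on $[a\lambda,\infty)$. Moreover, $\kappa<\rho=o(\sqrt{p/n})$.

**(C4)** If $r\ge1$, then $\lambda_{\max}\{(CC^T)^{-1}\}=O(1)$ and $h_n=C\beta_{0,\mathcal M}-t$ satisfies $\|h_n\|_2=O(\mu)$.

When $\|\beta_{0,S}\|_2$ is bounded, (C2) is the signal and tuning requirement in Condition (A2) of Shi et al. (2019). Condition (C4) follows from their (A4), and covers the null and local alternatives. Condition (C3) holds for their choice of SCAD with $a=3.7$ and $\rho=1$, where $\kappa=1/(a-1)$. The penalty is flat near the true signals, so the local maximizer in their theory is $\beta^*$.

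## 3. Phase transitions

We say that ADMM *finds the oracle* if $\beta^k\to\beta^*$ and, for a constant $K$ and all $k$,
$$\|\theta^k-\theta^*\|_2\le K\|\beta_{0,S}\|_2\sqrt{p/n}\,\exp\{-\rho nk/(9p)\}. \tag{3.1}$$
We say that it *oscillates* if neither $\beta^k$ nor $\theta^k$ converges and, for an index $j\in S$ with $|\beta_{0,j}|=b_n$ and a constant $c>0$, each of the inequalities
$$\operatorname{sgn}(\beta_{0,j})\,\theta^k_j\le0,\qquad \operatorname{sgn}(\beta_{0,j})\,\theta_j^k\ge\frac32b_n+\frac{c\lambda}\rho\sqrt{\frac pn} \tag{3.2}$$
holds for infinitely many $k$.

### 3.1. The zero start

Define
$$\Lambda_n=2\pi\rho^2(1+\rho)\Big(\frac{b_n}\lambda\Big)^2\Big(\frac np\Big)^{3/2}.$$

**THEOREM 3.1.** *Assume (C1)–(C4) and use the zero start. With probability tending to one, every $\theta^k$ is supported in $S$, and the following hold.*

*(i) If $\liminf\Lambda_n>1$, then ADMM finds the oracle.*

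*(ii) If $\limsup\Lambda_n<1$, then ADMM oscillates.*

**REMARK 3.1.** For $\rho=1$, the critical signal is
$$b_n=\frac{\lambda}{2\sqrt\pi}\Big(\frac pn\Big)^{3/4},$$
whereas the statistical theory needs only $b_n\gg\lambda$. The threshold does not depend on $s$, $m$, $r$ or the shape of the penalty between $0$ and $a\lambda$.

**REMARK 3.2.** The failure involves neither false selections nor convergence to a spurious local minimizer. Nor would a local analysis detect it. Near the oracle fixed point, (2.2) coincides with ADMM for the convex oracle problem, so that point is locally attracting in both phases.

**REMARK 3.3.** The theorem also shows how to choose $\rho$. When $p/n\gg(b_n/\lambda)^{4/3}$, the critical value is asymptotic to $(2\pi)^{-1/3}(\lambda/b_n)^{2/3}\sqrt{p/n}$. This is of smaller order than the square root of the value $p/n$ required by the general theory.

### 3.2. Starting from the Lasso

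**THEOREM 3.2.** *Assume (C1)–(C4). For the Lasso and reset starts, with probability tending to one, every $\theta^k$ is supported in $S$, and the following hold.*

*(i) From the Lasso start, ADMM finds the oracle if $\liminf\rho(b_n/\lambda)\sqrt{n/p}>1$.*

*(ii) From the Lasso start, ADMM oscillates if $\limsup\rho(b_n/\lambda)\sqrt{n/p}<1$.*

*(iii) From the reset start, ADMM finds the oracle if $\liminf b_n/(\lambda\sqrt s)>1$.*

**REMARK 3.4.** In part (ii), the initial estimate already has the correct support, and each nonzero coordinate has vanishing relative error. It is the inherited multiplier that drives the iterates away. For bounded $s$, part (iii) shows that setting this multiplier to zero succeeds in every dimension allowed by (C1)–(C4).

### 3.3. Consequences for the tests

Condition (C2) implies $b_n/\lambda=o(\sqrt n)$. This gives the following.

**COROLLARY 3.1.** *Assume (C1)–(C4) with $\rho$ fixed. With probability tending to one, ADMM oscillates from the zero start if $p\ge n^{5/3}$, and from the Lasso start if $p\ge n^2$.*

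Both exponents are exact. Take $m$ and $\beta_{0,S}$ fixed and $\lambda=n^{-1/2}\log n$. For any $c>0$, the two starts then find the oracle when $p\le n^{5/3-c}$ and $p\le n^{2-c}$, respectively.

Suppose now that the constrained and unconstrained runs both find the oracle, and that $\phi_0$ is estimated as in Shi et al. (2019). At the limits of the two runs, each of the Wald, score and likelihood ratio statistics equals $r$ times the $F$ statistic in the submodel $\mathcal M\cup S$. The computed tests thus inherit the oracle size and power.

In the oscillating phase, (3.2) shows that infinitely many $\theta^k$ have a profiled residual sum of squares exceeding the oracle value by at least $\{1-o(1)\}nb_n^2$. By (C2), this error is of larger order than the $\chi^2$ critical value.

**REMARK 3.5.** These results do not contradict the theorems of Shi et al. (2019), which concern $\beta^*$, or their main simulations, in which $p/n\le2$. We do not treat correlated designs or non-Gaussian likelihoods, where the thresholds may differ.

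## 4. Technical proofs

Let $n'=n-m+r$. Let $\Pi$ be an $n'\times n$ matrix whose rows form an orthonormal basis of the orthogonal complement of $X_{\mathcal M}\ker C$. With $C^+=C^T(CC^T)^{-1}$, put
$$D=n^{-1/2}\Pi(X_{\mathcal M}C^+,X_{\mathcal M^c}),\qquad y=n^{-1/2}\Pi(Y-X_{\mathcal M}C^+t).$$
The minimum of the least squares loss subject to $x(\beta)=x$ is $\|y-Dx\|_2^2/2$, and the minimizer is affine in $x$.

For $j\notin\mathcal M$, let $D_j$ be the column of $D$ belonging to variable $j$. Write
$$U=D_S,\qquad \Gamma=U^TU,\qquad R^*=y-U\theta_S^*,$$
so that $U^TR^*=0$. Finally, set
$$G=DD^T,\quad \ell=\frac{\operatorname{tr}G}{n'},\quad \varepsilon=\ell^{-1/2},\quad q=\frac\rho{\rho+\ell},\quad \chi=\rho q,\quad E=(\ell I-G)(\rho I+G)^{-1}.$$
Randomness enters only through the next lemma, which is proved in Section 4.1.

**LEMMA 4.1.** *Under (C1)–(C4), there is a constant $c_0$ such that the following hold with probability tending to one. We have $\ell\sim p/n$ and $\|\theta^*_S-\beta_{0,S}\|_\infty\le c_0\mu$. There are numbers $\tau_i$, with $\tau_0=1$, $|\tau_1|\le(c_0\varepsilon)^2$ and $|\tau_i|\le(c_0\varepsilon)^i$, such that for all $i\ge0$, $j\notin\mathcal M$ and $\mathcal T=S\cup\{j\}$,*
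$$\|D_{\mathcal T}^TE^iD_{\mathcal T}-\tau_iI\|_2\le c_0\mu(c_0\varepsilon)^i,\qquad |D_j^TE^iR^*|\le c_0\mu(c_0\varepsilon)^i. \tag{4.1}$$

We work on this event. All $O(\cdot)$ and $o(\cdot)$ terms refer to $n\to\infty$, uniformly over coordinates and iterations. Iteration numbers are now written as subscripts. Condition (C3) forces $\rho>\kappa\ge1/a$, and hence
$$q\sim\rho\varepsilon^2,\qquad \chi\sim\rho^2\varepsilon^2\to0,\qquad \varepsilon^2=O(q),\qquad q=O(\chi).$$

Divide $y$, $R^*$ and all iterates by $\lambda$, so that the tuning parameter becomes one. Change the signs of columns so that $B=\theta_S^*/\lambda$ has positive entries. Let $B_*=\min_jB_j$. By (C2),
$$B_*=b_n/\lambda+o(1)\to\infty,\quad \mu\|B\|_2\to0,\quad \sqrt s\le\frac{\|B\|_2}{B_*},\quad \|B\|_1\le\frac{\|B\|_2^2}{B_*}. \tag{4.2}$$
In these units, the second bound in (4.1) is $o(1)(c_0\varepsilon)^i$.

The proof has six steps. Steps 1–3 reduce the algorithm to $s$ perturbed oscillators, and Step 4 describes a single oscillator. Step 5 proves the convergence statements and Step 6 the oscillation statements.

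**Step 1: An exact recursion.** Let $x_k=x(\beta_k)$, $z_k=z(\theta_k)$, and $R_k=y-Dx_k$ for $k\ge1$. Each start has $v_0=D^TR_0$ for a vector $R_0$ given below. Set $\theta_{-1}=\theta_0$. The optimality condition for $\beta_k$ and the multiplier update give
$$D^TR_k=v_k+\rho(z_k-z_{k-1}),\qquad k\ge0. \tag{4.3}$$
Hence $x_k=2z_{k-1}-z_{k-2}+D^T(R_k-R_{k-1})/\rho$. Since $\rho(\rho I+G)^{-1}=q(I+E)$, we obtain
$$R_k-R_{k-1}=q(I+E)\{y-D(2z_{k-1}-z_{k-2})-R_{k-1}\}. \tag{4.4}$$

Put $g_{k,j}=D_j^TR_k$ and $\theta'_{k,j}=\theta_{k-1,j}+g_{k,j}/\rho$. The $\theta$-update applies the thresholding rule of the penalty to $\theta'_{k,j}$, and $v_{k,j}=\rho(\theta'_{k,j}-\theta_{k,j})$. This subproblem is strictly convex by (C3). For $k\ge1$ we therefore have
$$\begin{gathered}|v_{k,j}|\le1,\qquad v_{k,j}\theta_{k,j}\ge0,\qquad \pm\theta_{k,j}>0\iff\pm\theta'_{k,j}>1/\rho,\\ \theta_{k,j}>a\iff\theta'_{k,j}>a,\quad\text{in which case }v_{k,j}=0.\end{gathered}\tag{4.5}$$

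Let $\mathbf 1$ be the vector of $s$ ones. We have $\|\Gamma^{-1}\mathbf 1-\mathbf 1\|_2=O(\mu\sqrt s)=o(1)$, so $B-\Gamma^{-1}\mathbf 1$ has positive entries. Its residual $R^*+U\Gamma^{-1}\mathbf 1$ has inner product one with $D_j$ for $j\in S$, and $o(1)$ with the other $D_j$. It is therefore the unique Lasso solution. Thus $R_0=Uw_0+\alpha_0R^*$ in all three cases, with the following values.

| Start | $\theta_{0,S}$ | $w_0$ | $\alpha_0$ |
|---|---|---|---|
| zero | $0$ | $0$ | $0$ |
| Lasso | $B-\Gamma^{-1}\mathbf 1$ | $\Gamma^{-1}\mathbf 1$ | $1$ |
| reset | $B-\Gamma^{-1}\mathbf 1$ | $0$ | $0$ |

We now study the restricted iteration in which $\theta_{k,j}$ is held at zero for $j\notin S$. Step 3 shows that it coincides with (2.2). Unless stated otherwise, $\theta_k$ and $v_k$ denote the subvectors indexed by $S$.

**Step 2: Expansion of the residual.** Define $w_k\in\mathbb R^s$ by
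$$w_k=w_{k-1}+q(B-2\theta_{k-1}+\theta_{k-2}-w_{k-1}). \tag{4.6}$$
Let $\alpha_k=1-(1-\alpha_0)(1-q)^k$. Then $\bar R_k=Uw_k+\alpha_kR^*$ solves (4.4) with $E$ replaced by zero. The difference $Z_k=R_k-\bar R_k$ satisfies $Z_0=0$ and
$$Z_k=(1-q)Z_{k-1}+E(\bar R_k-\bar R_{k-1}-qZ_{k-1}).$$
For a sequence $f=(f_k)_{k\ge0}$, put
$$(\mathcal Af)_k=q\sum_{l<k}(1-q)^{k-1-l}f_l,\qquad (\mathcal Jf)_k=f_k-(1-q)^kf_0-(\mathcal Af)_k .$$
Summation by parts gives $Z=E(\mathcal J\bar R-\mathcal AZ)$. Therefore
$$R=\bar R+\sum_{i\ge1}E^i(-\mathcal A)^{i-1}\mathcal J\bar R, \tag{4.7}$$
where the sum is finite at each $k$.

For $\nu\in\{1,1-q/8\}$, write $[f]_k=\max_{l\le k}\nu^{-l}\|f_l\|_2$. Then $[\mathcal Af]_k\le2[f]_k$ and $[\mathcal Jf]_k\le4[f]_k$. Insert (4.1) in (4.7), take $\nu=1$, and recall that $U^TR^*=0$. This yields
$$|g_{k,j}|\le o(1)+O(\mu)\max_{l\le k}\|w_l\|_2,\qquad j\notin S, \tag{4.8}$$
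$$|g_{k,j}-w_{k,j}|\le o(\varepsilon)+O(\varepsilon^2)\max_{l\le k}|w_{l,j}|+O(\mu)\max_{l\le k}\|w_l\|_2,\qquad j\in S. \tag{4.9}$$

We also need a version that keeps the coupling $\Gamma$. Note that $\mathcal J\alpha=\mathcal A(1-\alpha)$, and set $\xi=\sum_{i\ge1}U^TE^iR^*(-\mathcal A)^{i-1}(1-\alpha)$. Since $\sum_{i\ge1}2^i\|U^TE^iU\|_2=O(\varepsilon^2+\mu\varepsilon)$, for both values of $\nu$ we have
$$g_{k,S}=\Gamma w_k+(\mathcal A\xi)_k+\varrho_k,\qquad \|\xi_k\|_\infty=o(\varepsilon)\nu^k,\qquad \|\varrho_k\|_2=o(\varepsilon)\nu^k[w]_k. \tag{4.10}$$

**Step 3: A bound for all iterations.** For $h\in[1/2,2]$, let $\delta_h=1-q-qh/\rho$. Define a linear map and a quadratic form on $\mathbb R^2$ by
$$\Phi_h(u,w)=\big(u+h(\delta_hw-qu)/\rho,\ \delta_hw-qu\big),\qquad H_h(u,w)=\chi u^2+\chi uw+h\delta_hw^2.$$
Direct calculation gives $\det\Phi_h=\delta_h$ and $H_h(\psi)=-\rho\det(\psi,\Phi_h\psi)$. Consequently,
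$$H_h\circ\Phi_h=\delta_hH_h,\qquad H_h(u,w)=\{1+o(1)\}(\chi u^2+hw^2). \tag{4.11}$$
Applying these definitions in an eigenbasis of $\Gamma$ gives a map $\Phi_\Gamma$ and a Euclidean norm $\|\cdot\|_\Gamma$ on $\mathbb R^{2s}$. The map contracts this norm by a factor of at most $1-q/2$.

Let $u_k=\theta_k-B$ and $W_k=w_k+\Gamma^{-1}(\mathcal A\xi)_k$. Put $\Psi_k=(u_k,W_k)$ and $\Psi'_k=(\theta'_k-B,W_k)$. By (4.3), (4.6) and (4.10),
$$\Psi'_{k+1}=\Phi_\Gamma\Psi_k+(\Gamma f_k/\rho,f_k)+(\varrho_{k+1}/\rho,0),\qquad f_k=q\Gamma^{-1}\xi_k+\frac q\rho(v_k-\varrho_k).$$
As $\sqrt\chi/\rho\sim\varepsilon$ and $\varepsilon^2=O(q)$, it follows that
$$\|\Psi'_{k+1}\|_\Gamma\le(1-q/2)\|\Psi_k\|_\Gamma+O(q)\|v_k\|_2+o(q)\nu^k\{[W]_{k+1}+\varepsilon\sqrt s\}. \tag{4.12}$$
Moreover, $\Psi'_k=\Psi_k+(v_k/\rho,0)$. Expanding the square and using (4.5), we get
$$\|\Psi_k\|_\Gamma^2\le\|\Psi_k'\|_\Gamma^2-qv_k^T(2u_k+W_k)\le\|\Psi_k'\|_\Gamma^2+2q\|B\|_1+q\sqrt s\|W_k\|_2.$$

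Take $\nu=1$, and suppose that $N=\|\Psi_{k+1}\|_\Gamma$ exceeds all earlier values. Then
$$N^2\le\{(1-q/3)N+O(q\sqrt s)\}^2+2q\|B\|_1+O(q\sqrt sN),$$
so $N^2=O(s+\|B\|_1)$. Also $\|\Psi_0\|_\Gamma^2=O(\chi\|B\|_2^2+s)$. By (4.2),
$$\sup_k\|\Psi_k\|_\Gamma=O(\|B\|_2)(\sqrt\chi+B_*^{-1/2}),\qquad \mu\sup_k\|w_k\|_2=o(\sqrt\chi+B_*^{-1/2}). \tag{4.13}$$
Now (4.8) gives $|g_{k,j}|<1$ for all $k$ and $j\notin S$. By (4.5), the restricted iteration coincides with (2.2). This proves the support statements.

We record a criterion for finding the oracle. Suppose that
$$\theta_{k,j}>a\quad\text{for all }j\in S\text{ and }k\ge k_*,\qquad\text{where }qk_*=o(1). \tag{4.14}$$
Then $v_k=0$ for $k>k_*$. Apply (4.12) with $\nu=1-q/8$. Any later record value of $\nu^{-k}\|\Psi_k\|_\Gamma$ is $o(\varepsilon\sqrt s)$. Together with (4.13), this gives $\|\Psi_k\|_\Gamma=O(\|B\|_2)\nu^k$, which implies (3.1). By (4.4), $R_k\to R^*$. The full multiplier then converges by (4.3), so $x_k-z_k\to0$ and $\beta_k\to\beta^*$. Thus (4.14) implies that ADMM finds the oracle.

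**Step 4: A single coordinate.** Fix $j\in S$ and drop it from the notation, so that $B=B_j$. Write $\Phi$, $H$ and $\delta$ for the case $h=1$, and let $\|\psi\|^2=H(\psi)$.

By (4.11), $\delta^{-1/2}\Phi$ is a rotation for this norm. Its angle $\vartheta$ is determined by the trace:
$$2\sqrt\delta(1-\cos\vartheta)=q/\rho-(1-\sqrt\delta)^2.$$
Define $\sigma$ by $\sqrt\delta=e^{-\sigma\vartheta}$. Then
$$\vartheta\sim\varepsilon,\qquad \sigma\sim\frac{(1+\rho)\varepsilon}2\asymp\sqrt\chi,\qquad \max_{\|(u,w)\|=1}|u|=\Big(\chi-\frac{\chi^2}{4\delta}\Big)^{-1/2}. \tag{4.15}$$
Put $\Lambda=4\pi\sigma\chi B^2$. For a weakest coordinate, $\Lambda\sim\Lambda_n$.

Let $\omega_k=g_k-w_k$. By (4.9) and (4.13),
$$|\omega_k|\le\omega_*+O(\varepsilon^2)\max_{l\le k}|w_l|,\qquad \omega_*=o(\sqrt\chi+B_*^{-1/2}). \tag{4.16}$$
The recursion for this coordinate is
$$w_{k+1}=\delta w_k-qu_k+\frac q\rho(v_k-\omega_k),\qquad u_{k+1}=u_k+\frac{w_{k+1}+\omega_{k+1}-v_{k+1}}\rho. \tag{4.17}$$

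Let $\psi_k=(u_k,w_k)$ and $\psi'_k=(\theta'_k-B,w_k)$. A *flight* begins at a time $k_1\ge1$ with $\theta_{k_1}>a$. It ends at the first $k_2>k_1$ with $\theta'_{k_2}\le a$, where $k_2=\infty$ is allowed. For $k_1\le k<k_2$ we have $v_k=0$, and so
$$\|\psi'_{k+1}-\Phi\psi_k\|=O(\varepsilon)(|\omega_k|+|\omega_{k+1}|).$$
Let $\bar\omega$ bound $|\omega_k|$ up to time $k_1+i\le k_2$. Summing a geometric series gives
$$\|\psi'_{k_1+i}-\Phi^i\psi_{k_1}\|=O(\bar\omega/\sigma)(1-e^{-\sigma\vartheta i}). \tag{4.18}$$

**Step 5: Convergence.** We verify (4.14) in each case.

*Theorem 3.1(i).* There is $\gamma>0$ such that $\Lambda\ge1+\gamma$ for every coordinate. Hence $B_*^{-1}=O(\chi^{3/4})$, which gives $\sigma B\to\infty$ and $\omega_*=o(\chi B)$.

Let $k_1$ be the first time with $\theta_k>a$. Induction using (4.5), (4.6) and (4.16) shows that, for $k\le k_1$,
$$\theta_k\ge0,\qquad w_k=\{1+o(1)\}B\{1-(1-q)^k\},\qquad g_k=\{1+o(1)\}w_k+o(1).$$
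As long as $qk=o(1)$, we thus have $g_k\ge\{1-o(1)\}qBk-o(1)$. Since $\theta_k-\theta_{k-1}\ge(g_k-1)/\rho$, the estimate is at least $qBi^2/(4\rho)$ at $i$ steps after this lower bound passes one. Therefore
$$qBk_1\le1+o(1)+O(\sqrt{\chi B}+qB)=1+o(\sqrt\Lambda),$$
and in particular $qk_1=o(1)$. Some $g_k$ with $k\le k_1$ must exceed one, so
$$1-o(1)\le w_{k_1}\le1+o(\sqrt\Lambda).$$
It follows that $w_{k_1}=o(\sqrt\chi B)$ and $\theta_{k_1}=o(B)$. Since $-B\le u_{k_1}\le0$, we have $H(\psi_{k_1})\le\chi B^2+1+o(\Lambda)$, and thus
$$\frac{\|\psi_{k_1}\|}{\sqrt\chi B}\le1+\frac{2\pi\sigma}{1+\gamma}+o(\sigma). \tag{4.19}$$

Consider the flight from $k_1$. By (4.16) and (4.18), the running maximum $N$ of $|w_k|$ satisfies $N\le O(\sqrt\chi B)+O(\sigma^{-1})(\omega_*+\varepsilon^2N)$. Hence $N=O(\sqrt\chi B)$ and $\bar\omega=o(\chi B)$. At phase $\zeta=i\vartheta$, the error in (4.18) is therefore $o(\sqrt\chi B)(1-e^{-\sigma\zeta})$. In particular,
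$$\theta'_{k_1+i}=B\{1-\cos\zeta+o(1)\},\qquad 0\le\zeta\le2\pi. \tag{4.20}$$
Fix $\zeta_0<2\pi$ with $\zeta_0>\max\{\pi,2\pi/(1+\gamma)\}$. The flight cannot end in any of the following three ranges.

- For $\zeta\le\pi/4$, (4.20) gives $\theta_k\le0.3B$. By (4.6), $w_k$ increases. Hence $g_k>0$ and $\theta_k$ increases.
- For $\pi/4\le\zeta\le\zeta_0$, (4.20) gives $\theta'_k>a$.
- For $\zeta\ge\zeta_0$, (4.15), (4.18) and (4.19) give
$$\frac{|\theta_k'-B|}B\le1-\Big\{\zeta_0-\frac{2\pi}{1+\gamma}-o(1)\Big\}\sigma<1-\frac aB.$$

This proves (4.14).

*Theorem 3.2(i).* Here $\chi B_*^2\ge1+\gamma$ for some $\gamma>0$. From the Lasso start, $R_1=R_0$ and $w_1=w_0$. Every coordinate thus begins a flight at time one, with
$$u_1=O(1),\qquad w_1=1+o(1),\qquad \|\psi_1\|=1+o(1). \tag{4.21}$$
Let $N$ be the running maximum of $\|\psi_k'\|$ over all coordinates, up to and including the first time a flight ends. By (4.2), $\mu\sqrt s=o(1/B_*)=o(\sigma)$. Hence (4.9) gives $\bar\omega=o(\sigma)(1+N)$, and (4.18) gives $N\le1+o(1)$. Therefore
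$$|\theta_k'-B|\le\{1+o(1)\}\chi^{-1/2}<B_*-a,$$
and no flight ends.

*Theorem 3.2(iii).* We return to vector notation. From the reset start, $v_0=0$ and $\|\Psi_0\|_\Gamma\sim\sqrt{\chi s}$. As long as all coordinates have exceeded $a$, (4.12) with $\nu=1$ shows that a new record value of $\|\Psi'_k\|_\Gamma$ would be $o(\varepsilon\sqrt s)$, which is impossible. Hence $\|\theta_k'-B\|_2\le\{1+o(1)\}\sqrt s<B_*-a$, and (4.14) follows by induction.

**Step 6: Oscillation.** Take a weakest coordinate. In Theorem 3.1(ii), $\Lambda\le1-2\gamma$ for some $\gamma\in(0,1/4)$. In Theorem 3.2(ii), $\chi B^2\le1-2\gamma$ for such a $\gamma$, and $\Lambda\to0$. In both cases $B=O(\chi^{-3/4})$, so $\chi B\to0$.

Let $\bar\omega=\sup_k|\omega_k|$, which is finite by (4.13). Treating $v_k$ as a bounded input in (4.17) gives $\sup_k|w_k|=O\{(1+\bar\omega)/\sigma\}$. Then (4.16) yields $\bar\omega\le2\omega_*+O(\varepsilon)$, and therefore
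$$\bar\omega(1+\sqrt\chi B)\to0. \tag{4.22}$$
Call a flight *fast* if $w_{k_1}>0$ and $H(\psi_{k_1})\ge\chi B^2+\Lambda+\gamma$.

*Claim 1. Every time with $\theta_k\le0$ is followed by a fast flight.*

Whenever $\theta_k\le a$, (4.17) gives
$$w_{k+1}\ge\delta w_k+q(B-3a). \tag{4.23}$$
If this held for all large $k$, then $\liminf_k w_k\ge(B-3a)/(1+a)>3$, which forces $\theta_k\to\infty$. So there is a first later time $k_1$ with $\theta_{k_1}>a$.

Let $k_0<k_1$ be the last preceding time with $\theta_{k_0}\le0$. By (4.5), $g_{k_0+1}>1$, so $w_{k_0+1}\ge1-\bar\omega$. Inequality (4.23) preserves this bound up to time $k_1$. Also $0<\theta_{k_1}\le a+g_{k_1}/\rho=O(w_{k_1})$. Since $\chi B\to0$,
$$H(\psi_{k_1})\ge\chi B^2-2\chi B\theta_{k_1}-\chi Bw_{k_1}+\delta w_{k_1}^2\ge\chi B^2+1-o(1).$$
The flight from $k_1$ is therefore fast.

*Claim 2. A fast flight ends and is followed by a time with $\theta_k\le0$. During the flight, $u_k$ reaches $\{1-o(1)\}\{B^2+\gamma/(2\chi)\}^{1/2}$.*

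For $i\le\lceil2\pi/\vartheta\rceil$, the error in (4.18) is $O(\bar\omega)$. By (4.22) and the definition of $\Lambda$,
$$\begin{aligned}\cos\vartheta\,\|\Phi^i\psi_{k_1}\|-O(\bar\omega)&\ge\{1-2\pi\sigma-o(\sigma)\}(\chi B^2+\Lambda+\gamma)^{1/2}-O(\bar\omega)\\&\ge(\chi B^2+\gamma/2)^{1/2}.\end{aligned}\tag{4.24}$$
For one such $i$, the vector $\Phi^i\psi_{k_1}$ lies within angle $\vartheta$ of the direction in which $u$ is most negative. If the flight were still in progress, (4.15) and (4.24) would give $\theta'_{k_1+i}<0$. Hence it ends by that time, and
$$H(\psi_k')\ge\chi B^2+\gamma/2,\qquad k_1\le k\le k_2. \tag{4.25}$$

If $\theta'_{k_2}\le0$, then $\theta_{k_2}\le0$. In this case $g_{k_2}\le-a\rho\le-1$, so $w_{k_2}<0$.

Otherwise $0<\theta'_{k_2}\le a$, and (4.25) gives $\delta w_{k_2}^2+\chi B|w_{k_2}|\ge\gamma/2$. Since $g_{k_2}<0$, it follows that $w_{k_2}\le-\sqrt\gamma/2$. While $\theta_k>0$, we have $v_k\ge0$ and $w_{k+1}\le\delta w_k+q(B+2a)$. Over $O(\rho)$ such steps, $w_k$ stays below $-\sqrt\gamma/2+O(\chi B)$. Each step that leaves $\theta_k$ positive therefore lowers it by at least $\sqrt\gamma/(4\rho)$. So $\theta_k\le0$ within $\lceil4a\rho/\sqrt\gamma\rceil$ steps.

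In both cases $w_{k_1}>0>w_{k_2}$. Choose $k\in[k_1,k_2)$ with $w_k>0\ge w_{k+1}$. By (4.17), $0<\delta w_k\le q(u_k+\bar\omega/\rho)$. Hence $u_k\ge-o(1)$ and $H(\psi_k)\le\{1+o(1)\}\chi(|u_k|+1)^2$. Comparing this with (4.25) proves Claim 2.

The zero start has $\theta_0=0$. The Lasso start begins with a fast flight, by (4.21). Applying the two claims alternately shows that both inequalities in (3.2) hold infinitely often, so $\theta^k$ does not converge.

If $\beta^k$ converged, then so would $R_k$. By (4.4) and the invertibility of $\Gamma$, the sequence $2\theta_k-\theta_{k-1}$ would converge, and hence so would $\theta_k$. This contradiction completes the proofs of Theorems 3.1 and 3.2. ∎

### 4.1. Proof of Lemma 4.1

Condition (C2) implies $\mu\to0$. Condition on $X_{\mathcal M}$, on the event $\|X_{\mathcal M}\|_2\le3\sqrt n$. Let $p'=p-m$, $V=D_{\mathcal M^c}$ and $G_1=VV^T$. Then $\sqrt nV$ is an $n'\times p'$ standard Gaussian matrix, and $\|G-G_1\|_2=O(1)$ by (C4).

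With probability tending to one, the singular values of $\sqrt nV$ are $\sqrt{p'}+O(\sqrt n)$ (Vershynin, 2018, Theorem 4.6.1). It follows that
$$\ell\sim p/n,\qquad \|G-\ell I\|_2+\|G_1-\ell I\|_2=O(\ell\varepsilon),\qquad \|E\|_2=O(\varepsilon).$$
Let $\tau_i=\operatorname{tr}(E^iG_1)/p'$, so that $|\tau_i|\le2\|E\|_2^i$. The matrix $E$ differs from the traceless matrix $(\ell I-G)/(\rho+\ell)$ by $O(\varepsilon^2)$ in norm. Hence
$$p'\tau_1=\ell\operatorname{tr}E+\operatorname{tr}\{E(G_1-\ell I)\}=O(n\ell\varepsilon^2),$$
that is, $\tau_1=O(\varepsilon^2)$. Also $\tau_0=n'/n+O_p\{(np)^{-1/2}\}$, so replacing $\tau_0$ by one costs $O(\mu)$.

We use the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1). For a symmetric matrix $Q$, a standard Gaussian vector $g$ and an absolute constant $K$,
$$\Pr\{|g^TQg-\operatorname{tr}Q|>K(\|Q\|_F\sqrt x+\|Q\|_2x)\}\le2e^{-x}.$$
Let $Z$ be a $p'\times d$ standard Gaussian matrix. A $1/4$-net of the unit sphere of $\mathbb R^d$ then gives
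$$\|Z^TQZ-(\operatorname{tr}Q)I\|_2\le2K(\|Q\|_F\sqrt x+\|Q\|_2x) \tag{4.26}$$
with probability at least $1-2\cdot9^de^{-x}$.

Multiplying $V$ on the right by an independent Haar orthogonal matrix changes neither its law nor $G_1$ and $E$. With $d=|\mathcal T|$ and $Z$ independent of $V$, we may therefore represent $D_{\mathcal T}^TE^iD_{\mathcal T}$ as
$$(Z^TZ)^{-1/2}Z^TQ_iZ(Z^TZ)^{-1/2},\qquad Q_i=V^TE^iV.$$
The matrix $Q_i$ has rank at most $n$, trace $p'\tau_i$ and norm at most $2\ell\|E\|_2^i$. Apply (4.26) to $Q_i$ with $x=3d+2\log p+i$, and to the identity with $x=3d+2\log p$. This gives
$$\|Z^TQ_iZ/p'-\tau_iI\|_2=O\{(1+i)\mu\|E\|_2^i\},\qquad \|Z^TZ/p'-I\|_2=O(\mu).$$
The failure probabilities, summed over $i\ge0$ and the at most $p$ sets $\mathcal T$, are $O(1/p)$. This proves the first bound in (4.1).

Finally,
$$y-U\beta_{0,S}=n^{-1/2}\Pi X_{\mathcal M}C^+h_n+n^{-1/2}\Pi e.$$
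The first term has norm $O(\mu)$. Given $X$, the second is $N(0,\phi_0I/n)$. Each $\theta_j^*-\beta_{0,j}$, $j\in S$, is a linear functional of this vector with norm $O(1)$. Each $D_j^TE^iR^*$ is such a functional with norm $O(\|E\|_2^i)$. Gaussian tail bounds at level $p^{-2}e^{-i}$ and a union bound give the remaining assertions. ∎
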